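# A bidding proof for the β-assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(S,T,E)$ be a bipartite graph of jobs $S$ and workers $T$, with no isolated vertex. A β-assignment gives each job to an adjacent worker. Chang and Ho showed that a β-assignment with the smallest maximum load can be found in $O(|S||E|)$ time, and that this load equals $\max\lceil |A|/|N(A)|\rceil$ over the nonempty sets $A\subseteq S$. This note proves that theorem with a different algorithm. Every worker has a fixed list of bids, and a least loaded worker with a bid left always moves next. The verification is one pigeonhole argument. It uses no alternating path, no trial value of the optimum and no earlier matching theorem. The bottleneck and weighted results of Chang and Ho are then recovered by condensed forms of the classical methods.

*Keywords:* Assignment; Load balancing; Auction; Duality

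## 1. Introduction

A set $S$ of $n\ge1$ jobs is to be shared among a set $T$ of workers so that the busiest worker has as few jobs as possible. The permitted pairs are the edges of a finite simple bipartite graph $G=(S,T,E)$. We assume throughout that no vertex is isolated: a job without neighbors cannot be assigned, and a worker without neighbors can be discarded. The set of neighbors of $A\subseteq S$ is written $N(A)$.

A *β-assignment* is a set $X\subseteq E$ with exactly one edge at each job. The *load* of a worker is its degree in $X$, and $\beta(X)$ is the largest load. The *cardinality problem* asks for an $X$ attaining the least possible value $\beta(G)$ of $\beta(X)$. When the edges carry real weights $w_{ij}$, two further problems choose among the assignments with $\beta(X)=\beta(G)$. The *bottleneck problem* maximizes the least weight in $X$, and the *weighted problem* maximizes the total weight. An addition, subtraction or comparison of weights counts as one step.

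The main theorem of Chang and Ho [2, Section 2], on which their other results depend, solves the cardinality problem in $O(|S||E|)$ time and gives

$$\beta(G)=\max_{\emptyset\ne A\subseteq S}\left\lceil \frac{|A|}{|N(A)|}\right\rceil. \tag{1}$$

Their proof grows alternating trees, augments along paths, and returns to the last tree that forced the maximum load to rise. Harvey, Ladner, Lovász and Tamir [8] also reach $O(|S||E|)$ by alternating paths, and faster algorithms are known [5]. Formula (1) alone follows from Hall's theorem by replicating the workers, but that leaves the work to Hall's theorem, which is itself a special case of (1).

The proof below belongs to the family of auction and push-relabel arguments, and its ingredients come from there. Assignment by bidding is due to Bertsekas [1] and to Demange, Gale and Sotomayor [3]; see [13] for a recent analysis of an auction for matchings. Going through a list repeatedly with rising priority occurs in the proposal algorithms of Király [11] and Kavitha [9]. Extracting an obstruction from an unused label is the gap argument of the push-relabel method [7], used for min-max theorems by Frank and Miklós [6]. Khosla and Anand [10] give a related labeling algorithm for allocation with prescribed capacities.

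Push-relabel proofs work with given capacities and maintain an inequality between the labels of neighboring vertices. Here the capacities are replaced by a rule about who bids next, and a label is just the highest bid received. Thus there is no label inequality to maintain and no search for $\beta(G)$. One lemma about a single moment of the auction yields both the algorithm and (1). I have not found this form of the argument in the literature.

Section 2 contains the whole proof of the main theorem. It replaces the labeling algorithm of [2] and keeps its time bound. Sections 3 and 4 treat the two variants, so that all three problems of [2] are covered. Those sections do use augmenting paths, and their methods are not new.

## 2. The cardinality β-assignment problem

A *bid* is a pair $(i,r)$, read as an offer of the amount $r$ for job $i$. Each worker has a list that offers 1 for each of its neighbors, then 2 for each of its neighbors, and so on up to $n$. It makes these bids in order, and it is *active* as long as it has a bid left.

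The *price* $p(i)$ is the highest amount offered for $i$ so far, and $i$ is *held* by the first worker that offered this amount. A job that has received no bid has price 0 and no holder. The load of a worker is the number of jobs it currently holds.

> **Algorithm Auction**
>
> **while** some job has price 0 **do**
> &emsp; an active worker of least load makes its next bid;
> **output** the set $X$ of edges joining the jobs to their holders.

Put

$$\mu=\max_{\emptyset\ne A\subseteq S}\frac{|A|}{|N(A)|}.$$

Every β-assignment places the jobs of $A$ on the workers of $N(A)$, so

$$\beta(G)\ge\lceil\mu\rceil. \tag{2}$$

**Lemma 2.1.** *Whenever some job has price 0, some active worker has load less than $\mu$.*

**Proof.** There are $n$ jobs and one has price 0, so some $r\in\{1,\dots,n\}$ is the price of no job. Let $A=\{i\in S:p(i)<r\}$.

A worker in $N(A)$ has a neighbor for which it has not yet offered $r$. Hence it is active and has never offered more than $r$. Since no price equals $r$, every job it holds lies in $A$.

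But $A$ also contains a job held by nobody. So the loads on $N(A)$ sum to less than $|A|$, and one of them is less than $|A|/|N(A)|\le\mu$. □

**Theorem 2.2.** *Algorithm Auction stops after at most $|S||E|$ bids, with a β-assignment $X$ such that $\beta(X)=\beta(G)=\lceil\mu\rceil$. In particular, (1) holds.*

**Proof.** By Lemma 2.1 there is always a worker to make the next bid, and its load is less than $\mu$. A bid raises only the bidder's load, and by at most one. So no load ever exceeds $\lceil\mu\rceil$. The lists contain $n|E|$ bids in all, so the algorithm stops, and then every job has a holder. Now apply (2). □

**Corollary 2.3.** *The cardinality problem can be solved in $O(|S||E|)$ time.*

**Proof.** A worker stores only its current amount and its position among its neighbors. Keep a count of the jobs of price 0, and keep the active workers in doubly linked lists indexed by load. A bid changes at most two loads, so it is recorded in constant time. A pointer locates the first nonempty list. It falls by at most one per bid and stays between 0 and $n$, so its total movement is $O(n|E|)$. □

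The same run also finds a set attaining the maximum in (1). Some bid is made by a worker of load $\beta(G)-1$. Just before it, every active worker has at least this load, so the set $A$ of Lemma 2.1 satisfies $|A|/|N(A)|>\beta(G)-1$. It therefore suffices to record $A$ whenever the bidder's load exceeds that of all earlier bidders. This happens at most $n$ times and costs $O(n)$ each time.

## 3. The bottleneck β-assignment problem

From now on $k=\beta(G)$ has been computed by Algorithm Auction, and a worker of load $k$ is called *full*. Both remaining algorithms start with no job assigned and insert the jobs one at a time, keeping all loads at most $k$.

Let $s$ be the job to be inserted. For a set $B$ of full workers, let $A$ consist of $s$ and the jobs assigned to $B$. Then

$$|A|=k|B|+1. \tag{3}$$

An *exit* is an edge from $A$ to $T-B$. By (3) and $\beta(G)=k$, an exit always exists.

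> **Procedure Insert$(s)$**
>
> 1. Set $B=\emptyset$.
> 2. Choose an exit $(i,j)$. If $j$ is full, add $j$ to $B$, update $A$, and repeat this step.
> 3. Otherwise move $i$ to $j$. While the job just moved is not $s$, refill the worker it left, using the exit chosen when that worker entered $B$.

Step 3 uses exits chosen earlier and earlier, so it ends by assigning $s$. Only the load of $j$ changes, and every edge added to the assignment is a chosen exit. By (3), $|B|<n$, so an insertion chooses at most $\min(n,|T|)$ exits.

For the bottleneck problem we use the threshold method of [2] and [4]. At each job keep only its $n$ heaviest edges, or all its edges if it has fewer. Since $|B|<n$, for every discarded exit there is a kept exit at least as heavy.

> **Algorithm Bottleneck**
>
> Sort the kept edges from heaviest to lightest. Insert all jobs, choosing only *released* exits. Initially no edge is released. Whenever no released exit is available, release the next kept edge permanently.

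A kept exit always exists, so the algorithm is never blocked. For the dual problem, let $H$ range over the graphs obtained from $G$ by deleting $a$ jobs and $b$ workers with $a+kb=n-1$.

**Theorem 3.1.** *Algorithm Bottleneck solves the bottleneck problem in $O(|S||E|)$ time, and*

$$\max_{X:\,\beta(X)=k}\ \min_{(i,j)\in X}w_{ij}\;=\;\min_H\ \max_{(i,j)\in E(H)}w_{ij}.$$

**Proof.** Forming $H$ deletes at most $n-1$ of the $n$ edges of any $X$ with $\beta(X)=k$. So $H$ contains an edge of $X$, which proves "$\le$".

Let $W$ be the weight of the last edge released. All edges of the output weigh at least $W$. Just before that release, no exit was released, so all exits weighed at most $W$. These exits are the edges of the graph $H$ obtained by deleting $S-A$ and $B$, and $(n-|A|)+k|B|=n-1$ by (3). This proves equality and the optimality of the output.

Selecting the kept edges by repeated scanning takes $O(n|E|)$ time. At most $n^2$ edges are kept, so sorting them takes $O(|E|\log n)$ time. During an insertion, push an edge on a stack as soon as it is released and its job is in $A$. To find a released exit, pop edges until one ends outside $B$. Each edge is pushed at most once per insertion, so an insertion takes $O(|E|)$ time. □

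## 4. The weighted β-assignment problem

Here Insert is guided by the Hungarian method [12], as in [2]. Along with the current partial assignment $X$, we keep numbers $u_i$ for $i\in S$ and $v_j$ for $j\in T$. The *slack* of an edge $(i,j)$ is $u_i+v_j-w_{ij}$. The following conditions are maintained:

$$\text{all slacks and all } v_j \text{ are nonnegative;} \tag{4}$$

$$\text{the edges of } X \text{ have slack } 0, \text{ and } v_j=0 \text{ unless } j \text{ is full.} \tag{5}$$

> **Algorithm Weight**
>
> Start with $v_j=0$ and $u_i=\max\{w_{ij}:(i,j)\in E\}$. Insert all jobs, always choosing an exit of least slack $\delta$. At each choice, before enlarging $B$, subtract $\delta$ from $u$ on $A$ and add $\delta$ to $v$ on $B$.

**Theorem 4.1.** *Algorithm Weight solves the weighted problem in $O(|S|^2|T|)$ time. The optimal weight is the minimum of $\sum_i u_i+k\sum_j v_j$ subject to (4).*

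**Proof.** Conditions (4) and (5) hold at the start. An update lowers only the slacks of exits, so the choice of $\delta$ preserves (4). An edge of $X$ has both ends or neither end in $A\cup B$, so its slack is unchanged. A chosen exit gets slack 0 and keeps it for the rest of the insertion, since any later update finds both its ends in $A\cup B$. Also $v$ rises only at full workers, and these stay full. Hence (5) is preserved.

For any β-assignment $Y$ with $\beta(Y)=k$ and any $u,v$ satisfying (4),

$$\sum_{(i,j)\in Y}w_{ij}\le\sum_i u_i+\sum_j \deg_Y(j)\,v_j\le\sum_i u_i+k\sum_j v_j .$$

By (5), equality holds for the final $X,u,v$, so both are optimal.

For each worker outside $B$, store its exit of least slack, if it has one. An update lowers the slacks of all exits equally, so these records need revision only when a job enters $A$. This costs $O(|E|)$ per insertion. Each of the at most $\min(n,|T|)$ choices, with its update, costs $O(n+|T|)$. An insertion therefore takes $O(n|T|)$ time, and the total, including the computation of $k$, is $O(n^2|T|)$. □

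This is within the bound $O(|S|^2|T|+|S||T|^2)$ of [2].
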